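# Differentially Private k-Means Clustering with an Optimal Number of Unserved Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private clustering of location data cannot serve every individual well. How many individuals must be given up so that all the others are served almost optimally?

Feldman, Xiang, Zhu and Rus gave an $(\varepsilon,\delta)$-differentially private k-means algorithm that gives up $\tilde O(k^2\sqrt d/\varepsilon)$ points and serves the rest within a factor $O(k\log n)$ of the optimum. For every factor $\gamma$ above an absolute constant, and $\delta\le n^{-2}$, we give a polynomial-time algorithm that gives up only

$$O\Big(\frac k\varepsilon\Big(\log\frac1\delta+\sqrt{\frac{d\log(1/\delta)}{\gamma}}\Big)\Big)$$

points, plus a term that matters only for grids of size super-exponential in $1/\delta$. For $k\ge2$ we prove a lower bound that matches up to a constant factor in $k,d,\varepsilon,\delta$ and $\gamma$ simultaneously.

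The guarantee is scale-free and implies the usual one with additive error. For data in the unit ball and $d=\Omega(\log(1/\delta))$, it follows that the same expression is the optimal additive error. Earlier bounds on that error matched only for constant $\gamma$, and only up to polylogarithmic factors.

## 1. INTRODUCTION

Suppose that a city wants to publish $k$ gathering places computed from the GPS records of its residents. A private algorithm has to overlook very small groups, so some records may end up far from every published center. Most analyses account for this with an additive error proportional to the squared diameter of the domain. If the domain is the globe and the clusters are city blocks, that error can exceed the cost of any reasonable solution.

It is more informative to bound the *number* of overlooked records, and to require a purely multiplicative guarantee on the others. The main theorem of Feldman, Xiang, Zhu and Rus [11] is stated with an additive error, but its proof has this stronger form. In this paper we determine how small the number can be.

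### 1.1 Differential Privacy

An algorithm is differentially private if changing one record has little effect on the distribution of its output. This limits clustering in two ways. A group of fewer than about $\log(1/\delta)/\varepsilon$ points cannot be located at all. A larger group can be located only up to a multiple of its radius, and this multiple grows with the dimension. These two effects account for the two terms in our bound.

### 1.2 Private Coresets

A private coreset [10] is a privately computed weighted set that replaces the database. Any non-private algorithm can be run on it at no further cost in privacy. As in [11], we build a coreset of $O(k\log n)$ positively weighted points by repeatedly removing dense parts of the data.

### 1.3 Our Contributions

1. A polynomial-time private algorithm with any ratio $\gamma\ge\gamma_0$ and no additive error, which leaves the above number of points unserved (Theorem 3.6). With $\delta=1/\mathrm{poly}(n)$ and the ratio $\Theta(k\log n)$ of [11], the number drops from $\tilde O(k^2\sqrt d/\varepsilon)$ to $O((k\log n+\sqrt{kd})/\varepsilon)$.
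2. The same bound on the additive error for arbitrary points of the unit ball (Corollary 3.10).
3. Lower bounds that match both results up to constant factors (Theorem 5.1).
4. A milder dependence on the grid size $|X|$. In [11], a factor of about $9^{\log^*|X|}$ multiplies the entire bound. Here it occurs in a separate term that is not multiplied by $k$ or $\sqrt d$. Some dependence on $|X|$ is necessary (Proposition 5.3).

The constant $\gamma_0$ is large and we do not optimize it. The paper is theoretical and reports no experiments.

Section 2 reviews earlier work. Section 3 gives the algorithm and the main theorem, and Section 4 gives its subroutines. Section 5 proves the lower bounds, and Section 6 returns to location data.

## 2. RELATED WORK

**Differentially Private k-means Clustering.** Table 1 lists polynomial-time results for a domain of constant diameter. There $w^*$ is the best non-private ratio and $\ell=\ln(1/\delta)$.

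*Table 1: Ratio and additive error, for constant $\varepsilon$ and $\delta\le1/n$.*

| Reference | Ratio | Additive error |
|---|---|---|
| Feldman et al. [11] | $O(k\log n)$ | $\tilde O(k^2\sqrt d)$ |
| Nissim and Stemmer [19] | $O(k\log n)$ | $\tilde O(k^{1.5}\sqrt d)$ |
| Balcan et al. [3] | $O(\log^3n)$ | $\tilde O(k^2+d)$ |
| Kaplan and Stemmer [17] | $O(1)$ | $\tilde O(k^{1.5}+k^{1.01}d^{0.51})$ |
| Ghazi et al. [13] | $(1+\alpha)w^*$ | $\tilde O(k\sqrt d+k^{O_\alpha(1)})$ |
| Chaturvedi et al. [7] | $O(1)$ | $O(k\ell\log^2n+k\sqrt{d\ell})$ |
| This paper | any $\gamma\ge4\gamma_0$ | $O(k\ell+k\sqrt{d\ell/\gamma})$ |

Comparable bounds hold in other privacy models [8]. Recently, ratio $(1+\alpha)(4w^*+1)$ with error $\tilde O(k\sqrt d)$ was obtained for fully dynamic streams [1]. The ratios of [1, 13] are smaller than $\gamma_0$, and we do not improve the error at those ratios.

**Lower Bounds.** Chaturvedi, Nguyen and Xu [7] proved that error $\Omega(k\log(\varepsilon/\delta)/\varepsilon)$ is needed at any ratio. Peter, Tsfadia and Ullman [21] proved a bound of $\Omega(k\sqrt{d/\gamma}/\log^{1.5}(kd/\gamma))$ for $\varepsilon=1$, and noted that no matching upper bound was known for growing $\gamma$. We give that upper bound. We also replace the factor $1/\log^{1.5}$ in their lower bound by the correct factor $\sqrt{\ell}/\varepsilon$. Our proof combines fingerprinting [6], in Gaussian form as in [15], with the replication of records used by Steinke and Ullman [22].

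**Techniques.** Removing a constant fraction of the points with $O(k)$ balls per round is the successive sampling method of Mettu and Plaxton [18]. Selecting a radius by quasi-concave optimization follows [20], and lattice balls in a random projection appear in [7, 13]. Our covering step adapts the subsampled threshold mechanism of Ghazi et al. [12], whose subsampling lemma is also used in [1]. Our averaging step is a weighted form of FriendlyCore [23]; see also [2].

Our part is to arrange these tools so that no logarithmic factor is lost. We choose one radius for all $k$ clusters from a linear program of sensitivity one. We also give each round a privacy budget inversely proportional to the number of points that may remain.

## 3. DIFFERENTIALLY PRIVATE K-MEANS CLUSTERING ALGORITHM

Our guarantee is invariant under scaling, so we take the domain to be the integer grid $X^d$, where $X=\{0,1,\dots,|X|-1\}$ and $|X|\ge2$. Databases are multisets.

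### 3.1 Algorithm Overview

The algorithm keeps a set $U$ of remaining points and a public bound $N$ on its size. Each round finds a radius $r$ such that $k$ balls of radius about $r$ cover a constant fraction of $U$, while any $k$ much smaller balls miss a constant fraction. It then finds $O(k)$ disjoint cells, each holding $\Omega(N/k)$ points of diameter $O(r)$. For each cell it publishes a weight, and a center that is accurate to $O(\sqrt\gamma\,r)$. The points in the cells are removed, and $N$ shrinks by a factor $0.9$.

A round needs a privacy budget of order $s/N$, where $s$ does not depend on the round. These budgets form a geometric series. We can therefore continue until $N=O(s/\varepsilon)$, however many rounds this takes.

### 3.2 Background Definitions and Theorems

**Definition 3.1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(P)\in E]\le e^\varepsilon\Pr[\mathcal A(P')\in E]+\delta$ for every event $E$ and all databases $P,P'$ of size $n$ that differ in one entry. We call it *$(\varepsilon,\delta)$-private under insertion* if the inequality holds, in both directions, whenever $P'$ is $P$ with one point added.

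A replacement is a deletion followed by an insertion. So for $\varepsilon\le1$, $(\varepsilon/2,\delta/4)$-privacy under insertion implies $(\varepsilon,\delta)$-differential privacy.

**Theorem 3.2 (Standard Tools [9]).**

- (i) Privacy parameters add up under adaptive composition, and post-processing preserves them.
- (ii) Adding $\mathrm{Lap}(\Delta/p)$ noise to each coordinate of a function of $\ell_1$-sensitivity $\Delta$ is $(p,0)$-private.
- (iii) Let $\|\mu-\mu'\|\le\Delta$, $p<1$ and $\sigma=\Delta\sqrt{2\ln(2/\xi)}/p$. Then $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(\mu',\sigma^2I)$ satisfy the privacy inequality with parameters $(p,\xi)$.
- (iv) For databases that differ in $g$ entries, $(\varepsilon,\delta)$-differential privacy gives the inequality with parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$.

Let $\mathrm{cost}(P,C)=\sum_{x\in P}\mathrm{dist}^2(x,C)$. For a weighted set, each term is multiplied by its weight. Let $\mathrm{OPT}$ be the minimum of $\mathrm{cost}(P,C)$ over sets $C$ of $k$ centers in $\mathbb R^d$. We fix a polynomial-time non-private algorithm for weighted k-means with constant ratio $\omega\ge1$ [16, 18].

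**Definition 3.3 (Unserved Points).** A set $C$ of $k$ centers is a *$\gamma$-approximation with $t$ unserved points* if $\mathrm{cost}(P_{\rm e},C)\le\gamma\,\mathrm{OPT}$ for some $P_{\rm e}\subseteq P$ with $|P\setminus P_{\rm e}|\le t$. It is a *$\gamma$-approximation with additive error $\eta$* if $\mathrm{cost}(P,C)\le\gamma\,\mathrm{OPT}+\eta$.

**Theorem 3.4 (Random Projection [14]).** For $\beta\le1/2$ there is an efficiently samplable linear map $\Pi:\mathbb R^d\to\mathbb R^m$, with $m=O(\log(n/\beta))$, such that for every set $P$ of $n$ points, with probability at least $1-\beta/2$,

$$\tfrac12\|x-y\|\le\|\Pi x-\Pi y\|\le\|x-y\|\qquad\text{for all }x,y\in P.\tag1$$

A function $q$ on an ordered set is *quasi-concave* if $q(j)\ge\min\{q(i),q(h)\}$ whenever $i\le j\le h$.

**Theorem 3.5 (Private Selection [4, 9]).** There is a constant $K_0$ with the following property. Let $R\ge2$, $p,\xi\in(0,1/2)$ and $v>0$. Let $q_U(0),\dots,q_U(R)$ be scores of sensitivity 1 in the database $U$. There is a $(p,\xi)$-private algorithm, running in time polynomial in $R$ given the scores, that outputs an index $i$. If $q_U$ is quasi-concave, $\max q_U\ge v$, and

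$$pv\ge K_0\min\{\ln(R/\xi),\ 9^{\log^*R}\ln(1/\xi)\},$$

then $q_U(i)\ge v/2$ with probability at least $1-\xi$.

The first bound is attained by the exponential mechanism and the second by RecConcave. Their privacy uses only the sensitivity of the scores, so it holds under insertion.

### 3.3 Problem Statement and Proofs

Let $\gamma_0=7\omega(10\cdot128^2+1)$, and let $K$ be a sufficiently large absolute constant. Table 2 lists the parameters. All of them are public, including $n$.

*Table 2: Notation.*

| Symbol | Value |
|---|---|
| $L$ | $\ln(n/(\beta\delta))$ |
| $\xi$ | $\beta\delta/(200n)$ |
| $R$ | $\lceil\log_2(64d\lvert X\rvert)\rceil$ |
| $\Gamma$ | $\min\{\ln R,\ 9^{\log^*R}L\}$ |
| $\lambda$ | $\min\{\sqrt d,\ \sqrt{\gamma/\gamma_0}\}$ |
| $\tau$ | $\lceil K(L+\sqrt{dL}/\lambda+\Gamma/k)\rceil$ |
| $s$ | $100k\tau$ |
| $t$ | $140s/\varepsilon$ |
| $r_i$ | $2^i/(32\lambda)$, for $0\le i\le R$ |

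A *region of level $i$* is a nonempty set $\{x\in X^d:\|\Pi x-z\|\le r_i\}$, indexed by a point $z$ of the lattice $(r_i/\sqrt m)\mathbb Z^m$. Regions do not depend on the data.

**Algorithm 1: PEEL-K-MEANS$(P,k,\gamma,\varepsilon,\delta,\beta)$**

1. Sample $\Pi$. Set $U\leftarrow P$, $N\leftarrow n$ and $D\leftarrow\emptyset$.
2. While $N>t$:
   - (a) Set $p\leftarrow s/N$. If $|U|+\mathrm{Lap}(1/p)<0.85N$, go to (f).
   - (b) Set $i\leftarrow$ LEVEL$(U)$.
   - (c) Set $(B_1,B_2,\dots)\leftarrow$ COVER$(U,i)$. Form the *cells* $G_h=B_h\setminus\bigcup_{j<h}B_j$.
   - (d) Set $w_h\leftarrow|U\cap G_h|+\mathrm{Lap}(1/p)$ for each $h$. *Keep* the cells with $w_h\ge N/(10^4k)$.
   - (e) For each kept cell, set $c_h\leftarrow$ CENTER$(U\cap G_h,w_h,4r_i)$, add $(c_h,w_h)$ to $D$, and delete the points of $G_h$ from $U$.
   - (f) Set $N\leftarrow0.9N$.
3. Return $D$ and an $\omega$-approximation $C$ to the k-means of $D$. If $D$ is empty, $C$ is arbitrary.

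**Theorem 3.6.** *Let $P$ be a database of $n$ points in $X^d$. Let $\varepsilon\in(0,1]$, $\beta,\delta\in(0,1/2]$ and $\gamma\ge\gamma_0$. Algorithm 1 runs in time $\mathrm{poly}(n,k,d,\log|X|,1/\beta)$, and the following hold.*

- ***(i)*** *It is $(\varepsilon,\delta)$-differentially private.*
- ***(ii)*** *With probability at least $1-\beta$, the coreset $D$ has $O(k\log n)$ points, and $C$ is a $\gamma$-approximation with*
$$t=O\Big(\frac k\varepsilon\Big(L+\sqrt{\frac{dL}\gamma}\Big)+\frac\Gamma\varepsilon\Big)$$
*unserved points.*

If $d$ and $|X|$ are at most $2^{1/\delta}$, then $\Gamma=O(L)$ and the last term can be omitted.

We may assume $k\le n$, since otherwise $t>n$ and the loop is not entered. Then $m$, $\ln k$ and $\ln(1/\xi)$ are all $O(L)$, with constants independent of $K$, while $\tau\ge KL$. The tail estimates below use only this and a large choice of $K$, unless stated otherwise.

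The lattice of level $i$ has covering radius $r_i/2$. This gives three properties of regions.

- **(R1)** A point lies in at most $7^m$ regions of each level. Indeed, the lattice cubes around their indices are disjoint and lie in a ball of radius $1.5r_i$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$.
- **(R2)** Each region of level $i-1$ is contained in a region of level $i$.
- **(R3)** Assume (1). Then the points of $P$ in a region of level $i$ have diameter at most $4r_i$. Conversely, every subset of $P$ of diameter at most $r_i/2$ lies in a single region of level $i$.

The next three lemmas are proved in Section 4. In each of them $N>t$ and $p=s/N<1/140$. The privacy claims are under insertion, and hold for every $\Pi$ and every input. The utility claims about $U$ assume (1), $U\subseteq P$ and $|U|\le N$.

**Lemma 3.7.** *LEVEL is $(p,\xi)$-private. If $|U|\ge0.8N$, then with probability at least $1-\xi$ its output $i$ satisfies the following.*

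- *(a) Some $k$ regions of level $i$ together contain at least $N/4$ points of $U$.*
- *(b) If $i\ge1$, then for every set $Y$ of $k$ centers, at least $N/10$ points of $U$ are at distance more than $r_i/8$ from $Y$.*

**Lemma 3.8.** *COVER is $(2p,\xi)$-private. If (a) holds, then with probability at least $1-\xi$ it returns at most $400k$ regions of level $i$, which together contain at least $0.15N$ points of $U$.*

**Lemma 3.9.** *Let $pw\ge\tau/100$. Then CENTER$(Q,w,\rho)$ is $(2p,\xi)$-private in $Q$. If $Q\subseteq X^d$ has diameter at most $\rho$ and $0.9w\le|Q|\le1.1w$, then with probability at least $1-\xi^2$ it returns a point of $X^d$ within $4\lambda\rho$ of every point of $Q$.*

**Proof of Theorem 3.6.** ***(i, Privacy Guarantee)*** Treat as released the map $\Pi$ and all test results, levels, regions, weights and centers. Given the earlier releases, $U$ consists of the points of $P$ outside the kept cells. So inserting a point into $P$ inserts at most one point into $U$. The cells of a round are disjoint, so this point affects at most one count and one call to CENTER. Every kept cell satisfies $pw_h\ge s/(10^4k)=\tau/100$, as Lemma 3.9 requires.

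Lines (a) to (e) therefore cost $(p,0)$, $(p,\xi)$, $(2p,\xi)$, $(p,0)$ and $(2p,\xi)$. A round costs $(7p,3\xi)$ in total.

The values of $N$ are fixed in advance, exceed $t$, and decrease by a factor $0.9$. Hence the values of $p$ sum to at most $10s/t=\varepsilon/14$. There are at most $10\ln n+1\le10n$ rounds. By composition, the algorithm is $(\varepsilon/2,30n\xi)$-private under insertion. Since $30n\xi\le\delta/4$, part (i) follows.

***(ii, Utility Guarantee)*** Let $P_{\rm e}$ be the set of deleted points. For $x\in P_{\rm e}$, let $\varphi(x)$ be the center of the cell with which $x$ was deleted. The proof has four steps.

- Step 1: With probability at least $1-\beta$, every round succeeds and $|P\setminus P_{\rm e}|\le t$.
- Step 2: The distances $\|x-\varphi(x)\|$ are dominated, up to scaling, by the distances to any $k$ centers.
- Step 3: $\sum_{x\in P_{\rm e}}\|x-\varphi(x)\|^2=O(\lambda^2)\,\mathrm{OPT}$.
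- Step 4: $\mathrm{cost}(P_{\rm e},C)\le\gamma\,\mathrm{OPT}$.

**Step 1.** Assume (1), and consider a round that starts with $|U|\le N$. The noise in line (a) is at most $0.05N$ in absolute value, except with probability $e^{-s/20}\le\xi$. So if the round is skipped then $|U|\le0.9N$, and otherwise $|U|\ge0.8N$.

In the second case, Lemmas 3.7 and 3.8 apply, and fail with total probability at most $2\xi$. All noise values in line (d) are at most $N/(10^5k)$ in absolute value, except with probability $400ke^{-\tau/1000}\le\xi$. Every kept cell then satisfies

$$0.9w_h\le|U\cap G_h|\le1.1w_h.\tag2$$

The other cells hold at most $400k\cdot1.1N/(10^4k)=0.044N$ points in total. So at least $0.1N$ points are deleted, and again $|U|\le0.9N$ at the end of the round.

By (2), (R3) and Lemma 3.9, except with probability $400k\xi^2\le\xi$, every point deleted in this round satisfies

$$\|x-\varphi(x)\|\le16\lambda r_i.\tag3$$

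For $i=0$ the right side is $1/2$. Both points lie on the integer grid, so in this case $\varphi(x)=x$.

The total failure probability is at most $\beta/2+10n\cdot5\xi\le\beta$. From now on assume that nothing fails. By induction, $|U|\le N\le t$ when the loop ends. Each round adds at most $400k$ points to $D$, which gives the size bound.

**Step 2.** We claim that for every set $Y$ of $k$ centers and every $\zeta\ge0$,

$$\big|\{x\in P_{\rm e}:\|x-\varphi(x)\|>128\lambda\zeta\}\big|\le10\,\big|\{x\in P:\mathrm{dist}(x,Y)>\zeta\}\big|.\tag4$$

Suppose that the set on the left is nonempty, and consider the first round that deletes one of its points. The whole set belongs to $U$ at the start of that round, so its size is at most $N$. The deleted point has $\varphi(x)\ne x$, so $i\ge1$, and (3) gives $r_i/8>\zeta$. By Lemma 3.7(b), the set on the right has at least $N/10$ points. This proves (4).

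**Step 3.** Let $C^*$ be an optimal set of centers. Take $Y=C^*$ in (4), multiply by $2\zeta$, and integrate over $\zeta\ge0$. We obtain

$$\Delta:=\sum_{x\in P_{\rm e}}\|x-\varphi(x)\|^2\le10(128\lambda)^2\,\mathrm{OPT}.\tag5$$

**Step 4.** The inequality $(a+b)^2\le2a^2+2b^2$ and (2) give

$$\mathrm{cost}(P_{\rm e},C)\le2\Delta+2.2\,\mathrm{cost}(D,C),\qquad0.9\,\mathrm{cost}(D,C^*)\le2\Delta+2\,\mathrm{OPT}.$$

Also $\mathrm{cost}(D,C)\le\omega\,\mathrm{cost}(D,C^*)$. Together with (5) and $\lambda\ge1$, these imply

$$\mathrm{cost}(P_{\rm e},C)\le7\omega(\Delta+\mathrm{OPT})\le\gamma_0\lambda^2\,\mathrm{OPT}\le\gamma\,\mathrm{OPT}.$$

The bound on $t$ follows from Table 2, because $\sqrt{dL}/\lambda\le\sqrt L+\sqrt{\gamma_0dL/\gamma}$. The running time is analyzed in Section 4.4. ∎

**Corollary 3.10.** *Let $\gamma\ge4\gamma_0$ and $d\le2^{1/\delta}$. There is an $(\varepsilon,\delta)$-differentially private algorithm for $n$ points in the unit ball of $\mathbb R^d$, running in time $\mathrm{poly}(n,k,d,1/\beta)$, that with probability at least $1-\beta$ returns a $\gamma$-approximation with additive error $O\big(\frac k\varepsilon(L+\sqrt{dL/\gamma})\big)$.*

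**Proof.** We may assume $\gamma\le4\gamma_0d$, since beyond this value the bound is $\Theta(kL/\varepsilon)$. Round the points to a grid on $[-1,1]^d$ with $|X|=\lceil\sqrt{d\gamma n}\rceil+1$. Each point moves by at most $1/\sqrt{\gamma n}$, and $\Gamma=O(L)$. The rounded database has optimum at most $2\,\mathrm{OPT}+2/\gamma$.

Run Algorithm 1 with ratio $\gamma/4$. At their original positions, the served points cost at most

$$2\cdot\tfrac\gamma4\,(2\,\mathrm{OPT}+2/\gamma)+2/\gamma\le\gamma\,\mathrm{OPT}+3.$$

Project the centers onto the unit ball, which does not increase their distance to any data point. Each unserved point now costs at most 4, so the additive error is at most $4t+3$. ∎

## 4. SUBROUTINES AND RUNNING TIME

### 4.1 LEVEL Subroutine

Define the fractional coverage

$$F_U(i)=\max\Big\{\sum_{x\in U}\min\Big(1,\sum_{B\ni x}y_B\Big):\ y\ge0,\ \sum_By_B\le k\Big\},$$

where $B$ ranges over the regions of level $i$. Set $F_U(-1)=0$. LEVEL applies Theorem 3.5 with $v=0.15N$ and the scores

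$$q_U(i)=\min\{F_U(i)-0.4N,\ 0.7N-F_U(i-1)\}.$$

**Proof of Lemma 3.7.** The constraints on $y$ do not depend on $U$, and a new point adds one term in $[0,1]$ to the objective. So $F_U$ and $q_U$ have sensitivity 1, which gives privacy.

By (R2), $F_U$ is nondecreasing. Thus $q_U$ is the minimum of a nondecreasing and a nonincreasing function, and is quasi-concave. Since $r_R/2\ge|X|\sqrt d$, (R3) gives $F_U(R)=|U|\ge0.8N$. The smallest $i$ with $F_U(i)\ge0.55N$ has $q_U(i)\ge v$. Moreover, $pv=15k\tau\ge15K(L+\Gamma)$, so Theorem 3.5 applies. With probability at least $1-\xi$, the output satisfies

$$F_U(i)\ge0.4N,\qquad F_U(i-1)\le0.7N.$$

For (a), take an optimal $y$ with $\sum y_B=k$, and draw $k$ regions independently with probabilities $y_B/k$. A point with $\sum_{B\ni x}y_B=a$ is covered with probability at least $1-e^{-a}\ge(1-1/e)\min(1,a)$. The expected number of covered points is therefore at least $(1-1/e)\,0.4N>N/4$.

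For (b), the points of $U$ within $r_i/8$ of one center have diameter at most $r_{i-1}/2$. By (R3) they lie in one region of level $i-1$. So at most $F_U(i-1)\le0.7N$ points of $U$ are within $r_i/8$ of $Y$, and at least $0.1N$ are not. ∎

### 4.2 COVER Subroutine

Let $a(0)=0$, and let $a(\nu)=\min\{1,2^{\nu-\tau}\}$ for $\nu\ge1$.

**Algorithm 2: COVER$(U,i)$**

1. Form $S$ by keeping each point of $U$ independently with probability $p$. Initially all points of $S$ are unmarked.
2. Scan the regions of level $i$ in the lexicographic order of their indices. If a region contains $\nu$ unmarked points of $S$, accept it with probability $a(\nu)$. If it is accepted, mark these points.
3. Return the accepted regions.

**Proof of Lemma 3.8.** *Privacy.* First compare the scans of a fixed sample $S$ and of $S'=S\cup\{x\}$. The probability of a given sequence of decisions is a product with one factor per region. The two products differ only at regions that contain $x$, up to and including the first such region that is accepted.

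At a rejected region we have $1-a(\nu+1)\le1-a(\nu)$. At the accepted region we have $a(\nu+1)\le2a(\nu)$, unless $\nu=0$. By (R1), the scan of $S'$ accepts a region whose only unmarked point is $x$ with probability at most $7^m2^{1-\tau}\le\xi$. Hence $\Pr_{S'}[E]\le2\Pr_S[E]+\xi$ for every event $E$.

Now average over the sample. The new point is kept with probability $p$, so

$$(1-p)\Pr\nolimits_U[E]\le\Pr\nolimits_{U\cup\{x\}}[E]\le(1+p)\Pr\nolimits_U[E]+\xi.$$

Since $1/(1-p)\le e^{2p}$, this is $(2p,\xi)$-privacy.

*Utility.* At most $M=n7^m$ regions of level $i$ meet $U$, and only these can be accepted. Note that $\ln(M+1)=O(L)$. Before sampling, fix $k$ regions as in Lemma 3.7(a), and let $T$ be the set of points of $U$ that they contain. Consider three events.

1. $|S|\le2s$. Since $\mathbb E|S|\le s$, this fails with probability at most $e^{-s/3}$.
2. No region is accepted with $\nu<\tau/2$. This fails with probability at most $M2^{-\tau/2}$.
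3. For every union $A$ of at most $400k$ regions that meet $U$, if $|T\setminus A|\ge N/10$ then $|S\cap(T\setminus A)|>s/20$. By the Chernoff and union bounds, this fails with probability at most $(M+1)^{400k}e^{-s/80}$.

Since $s=100k\tau$, the three failure probabilities sum to at most $\xi$.

By events 1 and 2, at most $4s/\tau=400k$ regions are accepted. Let $A$ be their union. After the scan, every region contains fewer than $\tau$ unmarked points, because $a(\nu)=1$ for $\nu\ge\tau$. So $|S\cap(T\setminus A)|<k\tau=s/100$. Event 3 now gives $|T\setminus A|<N/10$. Hence $A$ contains at least $N/4-N/10=0.15N$ points of $U$. ∎

### 4.3 CENTER Subroutine

Call two points *close* if their distance is at most $\rho$.

**Algorithm 3: CENTER$(Q,w,\rho)$**

1. For $x\in Q$, let $f(x)$ be the number of points of $Q$ close to $x$, including $x$. Let $u(x)$ be $(f(x)-|Q|/2)/(0.4w)$, clipped to $[0,1]$.
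2. Set $W=\sum_xu(x)$ and $z(Q)=\max\{0,\min\{W,\ 2w-|Q|\}\}$.
3. If $z(Q)+\mathrm{Lap}(4/p)<0.7w$ or $W=0$, return the origin.
4. Set $\mu=\sum_xu(x)x/W$ and $\sigma=32\rho\sqrt{2\ln(2/\xi)}/(pw)$. Return the point of $X^d$ nearest to $\mu+\mathcal N(0,\sigma^2I)$.

**Proof of Lemma 3.9.** *Privacy.* Let $Q'$ be $Q$ with one point added, and mark its quantities with primes. Set $u=0$ on the new point. For each old point, $f(x)-|Q|/2$ changes by $1/2$. So if $|Q|\le2w$, then

$$\|u-u'\|_1\le1+1.25|Q|/w\le4.$$

If $|Q|>2w$, then $z(Q)=z(Q')=0$. In both cases $|z(Q)-z(Q')|\le4$.

Suppose that one of the two values of $z$ is below $w/2$. Since $w\ge\tau/100\ge40$, both are at most $0.6w$. Each run then returns the origin except with probability $e^{-pw/40}\le\xi$, so the privacy inequality holds.

Otherwise $W,W'\ge w/2$ and $|Q'|\le2w$. Fix $y$ with $u'(y)>0$. It is close to more than $|Q'|/2$ points of $Q'$. Any $x$ with $u(x)>0$ or $u'(x)>0$ is close to at least $(|Q|+1)/2=|Q'|/2$ points of $Q'$. So some point is close to both, and $\|x-y\|\le2\rho$. Consequently,

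$$\|\mu-\mu'\|=\Big\|\sum_x\Big(\frac{u(x)}W-\frac{u'(x)}{W'}\Big)(x-y)\Big\|\le2\rho\cdot\frac{2\|u-u'\|_1}W\le\frac{32\rho}w.$$

By Theorem 3.2, the test costs $(p,0)$ and the Gaussian noise costs $(p,\xi)$.

*Utility.* Here $f(x)=|Q|\ge0.9w$ for all $x$. So $u\equiv1$, $z(Q)\ge0.9w$, and $\mu$ is the mean of $Q$. The test is passed except with probability $e^{-pw/20}\le\xi^2/2$.

Except with probability $\xi^2/2$, the Gaussian noise has norm at most

$$\sigma\Big(\sqrt d+\sqrt{2\ln(2/\xi^2)}\Big)=O\Big(\rho\,\frac{\sqrt{dL}+L}\tau\Big).$$

This is at most $\lambda\rho$, because $\tau\ge K(\sqrt{dL}+L)/\lambda$. So the noisy mean is within $2\lambda\rho$ of every $x\in Q$. Since $x\in X^d$, rounding to the nearest point of $X^d$ at most doubles this distance. ∎

### 4.4 Runtime Analysis

As usual, we assume exact arithmetic and exact sampling of the noise. The regions of a given level that contain a given point can be listed in time $2^{O(m)}=\mathrm{poly}(n/\beta)$, by fixing the lattice coordinates one at a time.

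Regions that miss $U$ contribute nothing to $F_U$ and are never accepted, so they need not be generated. LEVEL therefore solves $R+1$ linear programs of polynomial size, and COVER scans at most $n7^m$ regions. The calls to CENTER take $O(n^2d)$ time per round. There are $O(\log n)$ rounds, which gives the running time in Theorem 3.6.

## 5. LOWER BOUNDS

### 5.1 Dependence on $k$, $d$, $\varepsilon$, $\delta$ and $\gamma$

Write $\ell=\ln(1/\delta)$ and

$$H=\min\Big\{n,\ \frac k\varepsilon\Big(\ell+\sqrt{\frac{d\ell}\gamma}\Big)\Big\}.$$

**Theorem 5.1.** *Let $n$ exceed an absolute constant. Let $2\le k\le n$, $\varepsilon\le1$, $0<\delta\le n^{-2}$ and $\gamma\ge1$. Consider an $(\varepsilon,\delta)$-differentially private algorithm, of any running time, that succeeds with probability at least $1/2$ on every database of size $n$.*

- ***(i)*** *If it returns a $\gamma$-approximation with $t$ unserved points on $X^d$, and $|X|>\max\{d,\delta^{-2}\}$, then $t=\Omega(H)$.*
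- ***(ii)*** *If it returns a $\gamma$-approximation with additive error $\eta$ on the unit ball, and $d\ge500^2\ell$, then $\eta=\Omega(H)$.*

**Proof.** Set

$$g=\min\Big\{\Big\lfloor\frac\ell{4\varepsilon}\Big\rfloor,\Big\lfloor\frac n{k-1}\Big\rfloor\Big\},\qquad b=\max\Big\{1,\ \min\Big\{\Big\lfloor\frac1{500}\sqrt{\frac d{\gamma\ell}}\Big\rfloor,\Big\lfloor\frac n{(k-1)g}\Big\rfloor\Big\}\Big\}.$$

Let $n'=(k-1)bg\le n$. If either minimum is attained by its second term, then $n'\ge n/2$. Otherwise $g=\Omega(\ell/\varepsilon)$ and $b=\Omega(1+\sqrt{d/(\gamma\ell)})$. In all cases $n'=\Omega(H)$.

The database contains $g$ copies of each of the *planted* points $x_{j,i}$, for $1\le j\le k-1$ and $1\le i\le b$. The other $n-n'$ entries equal a fixed padding point. Let $C$ be the output. Let $C'$ be the output when the copies of one planted point are replaced by padding. By Theorem 3.2(iv), for every event $E$,

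$$\Pr[C\in E]\le\delta^{-1/4}\big(\Pr[C'\in E]+g\delta\big).\tag6$$

We will apply (6) conditionally on all the random choices that define the database, and then average.

**Case 1: $d<500^2\ell$.** This case occurs only in (i), and here $b=1$. Choose the planted points independently and uniformly from $X^d$. The output $C'$ is independent of the replaced point, so it contains that point with probability at most $k\delta^2$. By (6), $C$ contains a given planted point with probability at most $2g\delta^{3/4}$.

So with probability at least $1-2n\delta^{3/4}>1/2$, no planted point is in $C$. Since $\mathrm{OPT}=0$, a successful run must then leave all $n'$ planted entries unserved.

**Case 2: $d\ge500^2\ell$.** In (ii), rescale the domain to the ball of radius $4\sqrt d$. In (i), translate and rescale the grid so that it spans $[-4\sqrt d,4\sqrt d]^d$.

Let $\alpha=24b\sqrt{\ell/d}$. Then $\alpha\le0.048$, and if $b\ge2$ then $\alpha\le0.048/\sqrt\gamma$. Draw independent standard Gaussian vectors $\theta_j$ and $Z_{j,i}$ in $\mathbb R^d$. Let $x_{j,i}$ be the point of the domain nearest to $\theta_j+\alpha Z_{j,i}$.

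*The optimum is small.* Except with probability $4ne^{-d/4}$, all the Gaussian vectors have norm in $[\sqrt d/2,\,2\sqrt d]$. Then $\theta_j+\alpha Z_{j,i}$ lies in the ball, and rounding it to the grid moves it by at most $4d/(|X|-1)\le4\le\alpha\sqrt d$. Hence

$$\|x_{j,i}-\theta_j\|\le3\alpha\sqrt d.\tag7$$

If $b=1$, then $\mathrm{OPT}=0$. If $b\ge2$, taking the $\theta_j$ and the padding point as centers gives $\mathrm{OPT}\le9\alpha^2n'd$. In both cases

$$\gamma\,\mathrm{OPT}<n'd/32.\tag8$$

*The output misses every cluster.* Define $h_C(v)=\max_{c\in C}\langle c/\|c\|,v\rangle$, where $0/\|0\|=0$. This function is subadditive and positively homogeneous. If $v$ is a standard Gaussian vector independent of $C$, then

$$\Pr[h_C(v)>2\sqrt\ell]\le ke^{-2\ell}=k\delta^2.\tag9$$

When $x_{j,i}$ is replaced, $C'$ is independent of $Z_{j,i}$. By (6), (9) and a union bound, $h_C(Z_{j,i})\le2\sqrt\ell$ for all $j$ and $i$, except with probability $2n\delta^{3/4}$.

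Next let $V_j=\theta_j-\alpha^{-1}\sum_iZ_{j,i}$. Its covariance with $\theta_j+\alpha Z_{j,i}$ is $I-I=0$. All these vectors are jointly Gaussian, so $V_j$ is independent of the database, and therefore of $C$. Its covariance matrix is $(1+b/\alpha^2)I$. By (9), $h_C(V_j)\le2\sqrt{\ell(1+b/\alpha^2)}$ for all $j$, except with probability $k^2\delta^2$.

On these events,

$$h_C(\theta_j)\le h_C(V_j)+\frac1\alpha\sum_ih_C(Z_{j,i})\le\frac{6b\sqrt\ell}\alpha=\frac{\sqrt d}4.$$

So every $c\in C$ satisfies

$$\|\theta_j-c\|^2\ge\frac d4-\frac{\sqrt d}2\|c\|+\|c\|^2\ge\frac{3d}{16}.$$

By (7), every planted point is at distance at least $\sqrt d/4$ from $C$.

*Conclusion.* The excluded events have total probability $O(n^{-1/2})<1/2$. So with positive probability none of them occurs and the algorithm succeeds.

In (i), if $t\le n'/2$ then the served points cost at least $n'd/32$, which contradicts (8). In (ii), the cost is at least $n'd/16$, so by (8) the additive error is at least $n'd/32$. Undoing the scaling divides this by $16d$, which gives $\eta\ge n'/512$. ∎

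**Corollary 5.2.** *In either setting of Theorem 5.1, assume also that $\gamma\ge4\gamma_0$ and that $d$ (and in (i) also $|X|$) is at most $2^{1/\delta}$. Then the optimal number of unserved points in (i), and the optimal additive error in (ii), are $\Theta(H)$. Both are attained in polynomial time.*

**Proof.** Apply Theorem 3.6 and Corollary 3.10 with $\beta=1/2$, so that $L=\Theta(\ell)$ and $\Gamma=O(\ell)$. The bound $n$ is attained by returning the origin. ∎

### 5.2 Dependence on the Grid

In the *interior point problem*, the input is a database of elements of $\{1,\dots,J\}$, and the goal is to return a number between its minimum and its maximum. Bun et al. [5] proved the following for fixed $\varepsilon<1/4$. An $(\varepsilon,1/(50\nu^2))$-differentially private algorithm that solves the problem on $\nu$ entries with probability at least $3/4$ requires $\nu=\Omega(\log^*J)$. We adapt the prefix construction from their proof.

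**Proposition 5.3.** *Fix $\varepsilon<1/4$, and let $k\ge2$, $\gamma\ge1$ and $\delta\le1/(50n^2)$. Set $A=\lceil50k\sqrt{\gamma n}\rceil$ and $J=\lfloor\log_A|X|\rfloor-1$, and assume $J\ge1$. Suppose that an $(\varepsilon,\delta)$-differentially private algorithm on $X^d$ returns a $\gamma$-approximation with $t<n$ unserved points, with probability at least $0.9$. Then $t+1=\Omega(\log^*J)$.*

**Proof.** We may take $t$ to be an integer. Let $e_1,\dots,e_{t+1}$ be an interior point instance, with minimum $e^-$ and maximum $e^+$.

Draw an integer $z$ with $J+1$ digits in base $A$, chosen independently and uniformly from $\{0,\dots,10k-1\}$. Let $x_j$ be $z$ with all but its leading $e_j$ digits set to zero. Place these points on the first axis, pad with zeros to $n$ entries, and compute $C$. Return the largest $h\le J+1$ with $\mathrm{dist}(z,C)<A^{J+1-h}/2$. This procedure is private, since each $e_j$ affects one entry.

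We have $|z-x_j|\le10kA^{J-e^-}$ for all $j$, so $\mathrm{OPT}\le n(10kA^{J-e^-})^2$. In a successful run some $x_j$ is served. Then

$$\mathrm{dist}(z,C)\le20k\sqrt{\gamma n}\,A^{J-e^-}<A^{J+1-e^-}/2,$$

so $h\ge e^-$.

The set $C$ is independent of digit $e^++1$ of $z$, even given the other digits. The $10k$ values of this digit give points spaced $A^{J-e^+}$ apart. Each center is at distance less than half this spacing from at most one of them. So $h>e^+$ with probability at most $0.1$.

Thus $h$ is an interior point with probability at least $0.8$, and the bound of [5] applies. ∎

## 6. DIFFERENTIALLY PRIVATE LOCATION DATA

For GPS records we have $d=2$. With $\delta\le\min\{\beta,1/n\}$ and $|X|\le2^{1/\delta}$, Theorem 3.6 gives a constant-factor approximation for all but $O(k\log(1/\delta)/\varepsilon)$ records. On the grids covered by Theorem 5.1(i), this is optimal even in the plane.

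The theorem also bounds the total cost in terms of the extent of the data, which the algorithm does not need to know. If $n\ge2t$, some served point has squared distance at most $\gamma\,\mathrm{OPT}/t$ from $C$. Each unserved point then costs at most $2\,\mathrm{diam}(P)^2+2\gamma\,\mathrm{OPT}/t$, and so

$$\mathrm{cost}(P,C)\le3\gamma\,\mathrm{OPT}+2t\,\mathrm{diam}(P)^2.$$

If all records come from one city, the error scales with that city, even when the domain is the whole globe.

## 7. CONCLUSION

We determined, up to a constant factor, how many points a private k-means algorithm must leave unserved at each ratio above an absolute constant. For $d=\Omega(\log(1/\delta))$, the same expression gives the optimal additive error. A coreset of $O(k\log n)$ points attains both bounds in polynomial time.

Two questions are left open here. The first is whether the same number of unserved points is achievable in polynomial time at ratios close to the best non-private one. The second is the exact dependence on extremely fine grids, which lies between $\log^*|X|$ and $2^{O(\log^*|X|)}$.
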